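# Descents of the Continuous Deformation Path and the Cost of Discarding the Lower Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The continuous deformation algorithm for a stationary point problem on a polytope $K$ follows a path in $K\times[0,\infty)$ that may descend to coarser levels of the triangulation. Dai and Yamamoto proposed to discard these levels and to restart whenever the path descends. We determine how often it descends and what discarding costs. We fix the polytope, of dimension $n\ge2$, and a nested, shape-regular, geometrically refining triangulation. The function is an arbitrary 1-Lipschitz function plus a vector drawn uniformly from the unit ball. The largest possible probability of at least $k$ descents has order $k^{-1/n}$ for $n\ge3$, and the same order up to a factor $\log k$ for $n=2$. When all levels are kept, accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ expected pivot steps. When only a bounded number are kept, then for every small $\varepsilon$ some function requires at least $1/\varepsilon$ expected steps, up to a polylogarithmic factor.

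## 1. Introduction

Given a polytope $K$ in $\mathbb R^n$ and a continuous function $f:K\to\mathbb R^n$, a point $x\in K$ is called stationary when
$$(z-x)\cdot f(x)\le0\quad\text{for all } z\in K. \tag{1.1}$$
Simplicial algorithms solve this problem for a piecewise linear approximation of $f$ and improve the answer in one of two ways. A restart algorithm, such as that of Talman and Yamamoto [13], is run again on a finer grid. A continuous deformation algorithm, in the line of Eaves [5] and Eaves and Saigal [6], follows one path through successively finer levels. Dai and Yamamoto [3] constructed such an algorithm on $K\times[0,\infty)$. Its path need not climb monotonically. Since they found it impractical to store the lower levels against a possible descent, they proposed an amalgamation: follow the path while it climbs, and restart on a finer grid when it falls back to a level. How often does the path descend, and what is lost by discarding the lower levels? We know of no earlier study of these questions.

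In the worst case a power of $1/\varepsilon$ evaluations is needed for accuracy $\varepsilon$, whatever the method [7]. For smooth functions, Saigal [12] analyzed the final phase near a nonsingular zero, and Renegar [11] bounded the expected number of pivots per unit length of a path on a sufficiently fine grid. Recently Attias et al. [2] studied randomly perturbed problems on a ball. For Lipschitz functions they obtain expected time $O(\log(1/\varepsilon))$ in fixed dimension by a search that refines a whole family of candidates. For predictor–corrector path following they obtain $O(1/\varepsilon)$ with high probability, assuming a Lipschitz Jacobian that is also randomly perturbed.

In this paper we take a 1-Lipschitz function $f$ and solve the problem for $f+c$, where $c$ is uniform in the unit ball. The dimension is $n\ge2$. The triangulation is any nested, shape-regular one whose mesh shrinks by a factor $r$ per level. Constants depend on the polytope and the triangulation, hence on $n$.

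In Section 3 we first observe that the volume count of [2] applies to the simplicial path and gives $O(\log(1/\varepsilon))$ expected pivot steps, with no smoothness. We then prove our first main result. The whole infinite path has at least $k$ descents with probability $O(k^{-1/n})$, and the first $N$ levels contain $O(N^{1-1/n})$ descents on average. For $n=2$ both bounds carry an extra logarithm. For every such triangulation the orders $k^{-1/n}$ and $N^{1-1/n}$ are attained, by functions depending on $k$ or $N$.

In Section 4 we prove the second main result. For every small $\varepsilon$ there is a function on which any implementation keeping only $w$ lower levels needs at least a constant times $r^w\varepsilon^{-1}(\log(1/\varepsilon))^{-n-1}$ expected steps. The amalgamation is the case $w=0$. On these functions it is exponentially slower on average than the algorithm it implements, and at most a polylogarithmic factor faster than a cold start on the finest grid.

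## 2. Preliminaries

In this section we recall the algorithm of [3] and fix the model.

Let $K\subset\mathbb R^n$ be a simple polytope of dimension $n\ge2$ and let $v$ be an interior point. For a face $F$, including $K$ itself, $F^*$ is the normal cone of $F$, so that $K^*=\{0\}$. For a proper face, $vF$ is the convex hull of $v$ and $F$. We call $x$ *$\varepsilon$-stationary* for $f$ if $x\in F$ and $\operatorname{dist}(f(x),F^*)\le\varepsilon$ for some face $F$. The case $\varepsilon=0$ is (1.1).

Let $T$ be a triangulation of $K\times[0,\infty)$ that also triangulates each $vF\times[0,\infty)$. We call $K\times\{l\}$ *level* $l$ and $K\times[l,l+1]$ *slab* $l$. Projections are taken onto $K$.

**ASSUMPTION.** There are $0<r<1$, $\delta_0\ge\operatorname{diam}K$ and $\kappa_0>0$ such that, with $\delta_l=r^l\delta_0$:

(i) all vertices of $T$ lie on integer levels, each simplex lies in a slab, and the projection of a simplex of slab $l$ has diameter at most $\delta_l$;

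(ii) every $n$-simplex of the triangulation $T_l$ induced on level $l$ contains a ball of radius $\kappa_0\delta_l$;

(iii) the vertex sets $V_l\subset K$ of the $T_l$ satisfy $V_l\subseteq V_{l+1}$.

Such triangulations exist for every $K$. Start from a triangulation $T_0$ in which each $vF$ is a subcomplex, and let $T_l$ be its $2^l$-fold Freudenthal subdivision. Order $V_l$, and triangulate the prisms over the simplices of $T_l$, in order of increasing dimension, by coning from the first bottom vertex. Condition (iii) is needed only for the lower bounds.

The letters $C$ and $\kappa$ denote positive constants that depend only on $K$ and $T$ and may change from line to line. Balls $B(x,\cdot)$ are closed. By (ii), the heights of the $n$-simplices of $T_l$ are at least $2\kappa_0\delta_l$. Hence distinct points of $V_l$ are at least $2\kappa_0\delta_l$ apart, and a ball of radius $C\delta_l$ meets the projections of boundedly many simplices of slab $l$. In particular a fixed $d$-dimensional polytope meets at most $C\delta_l^{-d}$ of them.

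**DEFINITION 2.1.** A function $f:K\to\mathbb R^n$ is *admissible* if it is 1-Lipschitz in the Euclidean norm. Probabilities and expectations refer to a vector $c$ uniformly distributed in the unit ball.

Let $\Phi$ be the piecewise linear approximation of $(x,t)\mapsto f(x)$ with respect to $T$. The subdivided manifold $\mathcal M$ of [3] consists of the cells $\sigma\times F^*$, where $\sigma$ is a $(\dim F+1)$-simplex of $T$ lying either in $F\times[0,\infty)$ or, for a proper face $F$, in $vF\times\{0\}$. The algorithm traces solutions of
$$\Phi(x,t)+c-y=0,\qquad (x,t,y)\in|\mathcal M|. \tag{2.1}$$

For almost every $c$, the point $v$ is not stationary for $f+c$, and zero is a regular value. Regularity means that the solution set misses all faces of dimension less than $n$ and meets each $n$-dimensional face in at most one point. We consider only such $c$. By [3, Theorems 2.1 and 3.1.3, Lemma 3.1.2], the solution set is then a disjoint union of paths and loops, and its only end point is $(v,0,f(v)+c)$. The path $S$ starting there is unbounded in $t$.

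A cell contains at most one segment of solutions, and tracing that segment is one *pivot step*. The solution curves cross each level $l\ge1$ at isolated points, passing from one slab to the other. The path can leave level 0 only at a stationary point of $\Phi(\cdot,0)+c$. If $(x,t,y)$ is a solution with $t\ge l\ge1$, then $|\Phi(x,t)-f(x)|\le\delta_l$, so $x$ is $\delta_l$-stationary for $f+c$.

**DEFINITION 2.2.** A *descent* is a point on an integer level that $S$ reaches from above. We write $\nu$ for the total number of descents and $\nu_N$ for the number on levels below $N$.

A descent is the event on which the amalgamation restarts. By regularity, a descent on level $l$ lies in $\tau\times\{l\}\times F^*$ for some face $F$ and some $(\dim F)$-simplex $\tau\subseteq F$ of $T_l$. Each such set contains at most one.

Let $\pi_F$ be the orthogonal projection onto the linear space parallel to $F$, and let $d=\dim F$. For a Borel subset $Y$ of that space,
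$$\Pr(-\pi_Fc\in Y)\le C\operatorname{vol}_d(Y). \tag{2.2}$$
Since $\pi_F$ vanishes on $F^*$, a solution in $\sigma\times F^*$ forces $-\pi_Fc\in\pi_F\Phi(\sigma)$. For a simplex $\sigma$ of slab $l$, of any dimension, this set has diameter at most $\delta_l$. Therefore
$$\Pr(\sigma\times F^*\text{ contains a solution})\le C\delta_l^d. \tag{2.3}$$

## 3. The Descents of the Path

In this section we bound the number of pivot steps and then determine the order of the number of descents.

### 3.1. The Number of Pivot Steps

**THEOREM 3.1.1.** Let $f$ be admissible.

(1) Started on level $m$, that is, run on $K\times[m,\infty)$, the algorithm reaches level $N\ge m$ in at most $C(\delta_m^{-1}+N-m)$ expected pivot steps. In particular $S$ reaches an $\varepsilon$-stationary point in $O(\log(1/\varepsilon))$ expected steps.

(2) For $m\ge1$, the projection of $S\cap\{t\ge m\}$ has expected length at most $C\delta_m$. Almost surely the projection of $S$ converges to a stationary point of $f+c$.

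*Proof.* Let $F$ be a face of dimension $d$. The set $F\times[l,l+1]$ contains at most $C\delta_l^{-d}$ simplices. By (2.3), it contributes at most $C$ cells with a solution on average. The set $vF\times\{m\}$ contains at most $C\delta_m^{-d-1}$ simplices and contributes at most $C\delta_m^{-1}$. This proves (1).

A segment in slab $l$ has projected length at most $\delta_l$, and summing over $l\ge m$ gives the bound in (2). Thus the projection of $S$ almost surely has finite length and converges. Its limit is stationary because the finitely many sets $F\times F^*$ are closed. □

### 3.2. An Upper Bound

Put
$$\omega(k)=k^{-1/n}\quad(n\ge3),\qquad \omega(k)=k^{-1/2}\log k\quad(n=2).$$

If $F$ is a vertex of $K$, a solution in $F\times[0,\infty)\times F^*$ lies on a vertical ray of solutions, which $S$ can only traverse upward. So vertices carry no descents.

Fix a face $F$ of dimension $d\ge1$ and identify its affine hull with $\mathbb R^d$. Extend $\pi_Ff|_F$ to a $C$-Lipschitz function $h$ on $\mathbb R^d$ that is constant outside a fixed bounded set. For each $d$-simplex $\tau\subseteq F$ of each $T_l$, put $\delta_\tau=\delta_l$. Let $B_\tau\subset\mathbb R^d$ be the ball of radius $\delta_\tau$ about a vertex $x_\tau$ of $\tau$, and define
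$$\beta_\tau=\delta_\tau^{-1}\min_{a\text{ affine}}\ \max_{5B_\tau}|h-a|.$$
Here $5B_\tau$ is the concentric ball with five times the radius. Note that $\beta_\tau\le C$. Let $a_\tau$ attain the minimum, and let $s_\tau$ be the least singular value of its linear part.

The first lemma says that the path cannot descend where $h$ is close to a nonsingular affine function.

**LEMMA 3.2.1.** If $(x,l,y)\in\tau\times\{l\}\times F^*$ is a descent, then one of the following holds:

(a) $5B_\tau$ is not contained in the relative interior of $F$;

(b) $y$ is within $6\delta_l$ of the relative boundary of $F^*$;

(c) $s_\tau\le C_0\beta_\tau$, where $C_0=(n+1)/\kappa_0$.

*Proof.* Suppose that none holds, and let $B=B(x,2\delta_l)\subset\mathbb R^d$. For $z\in B$ and $t\ge l$, the point $(z,t)$ is a convex combination of the vertices of a simplex of $T$ that projects into $F\cap B(x,3\delta_l)\subseteq5B_\tau$. Hence
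$$|\pi_F\Phi(z,t)-a_\tau(z)|\le\beta_\tau\delta_l,\qquad |\Phi(z,t)-\Phi(x,l)|\le6\delta_l. \tag{3.2.1}$$

Follow $S$ backward from the descent, and denote the moving point by $(z,t,y')$. Initially $t>l$. As long as $z\in B$ and $t>l$, the points $z$ and $y'$ stay in the relative interiors of $F$ and $F^*$, by the failure of (a) and (b) and by (3.2.1). Thus the path stays in cells belonging to $F$, and $\pi_F\Phi(z,t)=\pi_F\Phi(x,l)$.

The point $z$ cannot reach the boundary of $B$. There (3.2.1) would give $2s_\tau\delta_l\le2\beta_\tau\delta_l$, which implies (c).

Nor can the path return to level $l$ inside $B$. Indeed, on $B$ the function $\pi_F\Phi(\cdot,l)-a_\tau$ interpolates vertex values of norm at most $\beta_\tau\delta_l$. Barycentric coordinates in $T_l$ have Lipschitz constant at most $1/(2\kappa_0\delta_l)$, so this function has Lipschitz constant at most $C_0\beta_\tau<s_\tau$. Hence $\pi_F\Phi(\cdot,l)$ is injective on $B$.

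The backward path therefore stays above level $l$ and never reaches the starting point, a contradiction. □

The next lemma is a packing estimate of the type proved by Dorronsoro [4] and used by Jones [8]. We give the proof because we need the exact power of $\eta$. Put $\lambda(\eta)=\eta^{-n}$ for $n\ge3$ and $\lambda(\eta)=\eta^{-2}\log^2(2/\eta)$ for $n=2$.

**LEMMA 3.2.2.** For $0<\eta\le1$, with sums taken over the simplices $\tau$ of all levels,
$$\sum_{\beta_\tau>\eta}\delta_\tau^d\le C\lambda(\eta),\qquad \sum_{\beta_\tau>\eta}\beta_\tau\delta_\tau^d\le C\eta\lambda(\eta).$$

*Proof.* Let $\psi$ be a smooth even function of integral one supported in the unit ball of $\mathbb R^d$. Put $\psi_j=\delta_j^{-d}\psi(\cdot/\delta_j)$ and
$$h_j=\psi_j*\psi_j*h,\qquad g_j=\delta_j^{-1}(\psi_{j+1}-\psi_j)*h,\qquad \tilde g_j=\delta_j(\nabla^2\psi_j)*h.$$
The Fourier transforms of $g_j$ and $\tilde g_j$ at $\xi$ are bounded by $C\min\{\delta_j|\xi|,(\delta_j|\xi|)^{-1}\}\,|\widehat{\nabla h}(\xi)|$. With $e_j=|g_j|+|\tilde g_j|$, Plancherel's theorem gives
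$$\sum_j\|e_j\|_2^2\le C\|\nabla h\|_2^2\le C. \tag{3.2.2}$$

We have $h_{j+1}-h_j=\delta_j(\psi_{j+1}+\psi_j)*g_j$ and $\nabla^2h_j=\delta_j^{-1}\psi_j*\tilde g_j$. By the Cauchy–Schwarz inequality,
$$|h_{j+1}(z)-h_j(z)|+\delta_j^2|\nabla^2h_j(z)|\le C\delta_j^{1-d/2}\|e_j\|_{L^2(B(z,\delta_j))}.$$
Also $|h-h_j|\le C\delta_j$. For $\tau$ on level $l$, compare $h$ with the first-order Taylor polynomial of $h_l$ at $x_\tau$, passing through $h_l,\dots,h_{l+J}$. For every $J\ge0$ we obtain
$$\beta_\tau\le Cr^J+C\delta_\tau^{-d/2}\sum_{j=0}^Jr^{j(1-d/2)}\|e_{l+j}\|_{L^2(6B_\tau)}.$$

Take the least $J$ for which the first term is at most $\eta/2$. If $\beta_\tau>\eta$, then $\eta\delta_\tau^{d/2}$ is at most $C$ times the last sum. The balls $6B_\tau$ of one level have bounded overlap. Hence Minkowski's inequality and (3.2.2) give
$$\eta\Big(\sum_{\beta_\tau>\eta}\delta_\tau^d\Big)^{1/2}\le C\sum_{j=0}^Jr^{j(1-d/2)}\le C\sum_{j=0}^Jr^{j(1-n/2)}.$$
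The right side is at most $C\eta^{1-n/2}$ for $n\ge3$ and at most $C\log(2/\eta)$ for $n=2$. This proves the first estimate. The second follows by summing over dyadic ranges of $\beta_\tau$. □

**THEOREM 3.2.3.** For every admissible $f$ and all integers $k,N\ge2$,
$$\Pr(\nu\ge k)\le C\omega(k),\qquad \mathbb E\,\nu_N\le CN\omega(N).$$
In particular the path almost surely has only finitely many descents.

*Proof.* We count the descents belonging to each face $F$ according to Lemma 3.2.1.

On level $l$, at most $C\delta_l^{1-d}$ simplices satisfy (a). By (2.3), each carries a descent with probability at most $C\delta_l^d$.

In case (b), $c$ lies within $7\delta_l$ of the relative boundary of $F^*-f(x_\tau)$. This boundary lies in finitely many affine spaces of dimension $n-d-1$, and it is empty if $d=n$. So (b) has probability at most $C\delta_l^{d+1}$ for each of at most $C\delta_l^{-d}$ simplices. Together, cases (a) and (b) contribute at most $C\sum_l\delta_l\le C$ descents on average.

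Now let $\tau$ satisfy (c), and let $Y_\tau$ be the convex hull of $h(5B_\tau)$. It has diameter at most $C\delta_\tau$, and width at most $(10s_\tau+2\beta_\tau)\delta_\tau$ in some direction. Therefore
$$\operatorname{vol}_d(Y_\tau)\le C\beta_\tau\delta_\tau^d. \tag{3.2.3}$$
A descent at $\tau$ forces $-\pi_Fc\in\operatorname{conv}h(B_\tau)\subseteq Y_\tau$.

Fix $0<\eta\le1$. Call a descent *flat* if its simplex satisfies (c) with $\beta_\tau\le\eta$. By (2.2), (3.2.3) and Lemma 3.2.2, the expected number of all other descents is at most $C\eta\lambda(\eta)$. The expected number of flat descents on one level is at most $C\eta$. Thus
$$\mathbb E\,\nu_N\le C\eta N+C\eta\lambda(\eta). \tag{3.2.4}$$

Consider the balls $B_\tau$ of all levels for which (c) holds and $\beta_\tau\le\eta$. By Vitali's covering lemma there is a disjoint subfamily $\{B_{\tau'}\}$ such that each $B_\tau$ lies in some $5B_{\tau'}$. A flat descent therefore forces $-\pi_Fc\in\bigcup_{\tau'}Y_{\tau'}$. This union has volume at most $C\eta\sum_{\tau'}\delta_{\tau'}^d\le C\eta$, because the disjoint balls lie in a bounded set. So with probability at least $1-C\eta$ there is no flat descent on any level. Markov's inequality gives
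$$\Pr(\nu\ge k)\le C\eta+C\eta\lambda(\eta)/k. \tag{3.2.5}$$
Since $\lambda(\omega(k))\le Ck$, it remains to take $\eta=\omega(N)$ in (3.2.4) and $\eta=\omega(k)$ in (3.2.5). □

### 3.3. A Lower Bound

From now on the origin is an interior point of $K$. We fix a cube $Q$ centered at the origin, contained in the unit ball and in the interior of $K$, and put $\rho=\operatorname{dist}(Q,\partial K)$.

We shall modify a nearly singular linear function by narrow spikes at vertices of $T$. The tip of each spike is mapped onto a segment. It therefore misleads the interpolation for some levels but, for almost every $c$, creates no true solution that could capture the path.

**THEOREM 3.3.1.** For every integer $k\ge1$ there is an admissible $f$ such that, with probability at least $\kappa k^{-1/n}$, the path has at least $k$ descents on levels below $Ck$. Consequently, for every sufficiently large $N$ there is an admissible $f$ with $\mathbb E\,\nu_N\ge\kappa N^{1-1/n}$.

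*Proof.* Write $x=(x',x_n)$ and $A=\operatorname{diag}(1,\dots,1,\eta)$, where $\eta$ will be small. The construction has $4k$ stages. Stage $i$ uses the levels
$$p_i,\qquad q_i=p_i+j_1,\qquad m_i=q_i+j_2,$$
and $p_{i+1}=m_i+j_3$. The positive integers $j_1,j_2,j_3$ will depend only on $K$ and $T$. Put $\Delta_i=\delta_{p_i}$ and $\theta_i=13\eta\Delta_i$, and fix $p_1\ge1$ with $16\Delta_1<\rho$. We require
$$26\eta\le1,\qquad 26\eta<\kappa_0r^{j_1+j_2}. \tag{3.3.1}$$

*The function.* At stage $i$, call $x$ *white* if $x_n\in[0,4\Delta_i)+8\Delta_i\mathbb Z$, and *black* otherwise. Let $W_i$ consist of the vertices $u\in V_{m_i}\setminus V_{p_i}$ such that

- $u\notin V_{q_i}$ or $u$ is black, and
- $B(u,2\theta_i)$ lies in the interior of $K$ and misses all balls chosen at earlier stages.

The balls $B(u,2\theta_i)$, $u\in W_i$, are the balls chosen at stage $i$. By (3.3.1), all chosen balls are disjoint, and a ball of stage $i$ contains no point of $V_{m_i}$ except its center. In particular it contains no point of $V_{p_i}$.

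Put $f(x)=-Ax$ outside the chosen balls. In a chosen ball $B(u,2\theta)$, with $\xi=|x-u|$, put
$$f(x)=\begin{cases}-A\big(u+2(1-\theta/\xi)(x-u)\big),&\theta\le\xi\le2\theta,\\[2pt] -Au+(0,\dots,0,\theta-\xi),&\xi\le\theta.\end{cases}$$
This function is 2-Lipschitz, and
$$|A^{-1}f(x)+x|\le\theta_i/\eta=13\Delta_i\quad\text{on the balls of stage }i. \tag{3.3.2}$$
Halving both $f$ and $c$ does not change the $(x,t)$-coordinates of the path. So we may work with this $f$ and halve at the end.

*Good perturbations.* Let $c=Az$ with $z\in Q$. Call $z$ *good for stage $i$* if

(G1) $z$ lies in no chosen ball, and $z'\ne u'$ for every center $u$;

(G2) $B(z,16\Delta_i)$ meets no ball of an earlier stage;

(G3) the segment $I=\{z'\}\times[z_n,z_n+12\Delta_i]$ is farther than $\delta_{q_i}$ from $V_{p_i}$ and farther than $\delta_{m_i}$ from $V_{q_i}$.

Recall that $V_l$ has at most $C\delta_l^{-n}$ points. Hence (G1) or (G2) fails on a set of volume at most
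$$Ck\eta^nr^{-n(j_1+j_2)}+Cr^{nj_3},$$
and (G3) fails on a set of volume at most
$$Cr^{(n-1)j_1}+Cr^{(n-1)j_2-j_1}.$$
Here $C$ does not depend on $j_1,j_2,j_3$. Choose $j_1$ large, then $j_2$ and $j_3$ large, and finally $\eta=\kappa k^{-1/n}$ with $\kappa$ small. Then (3.3.1) holds, and for each $i$ at least half of $Q$ is good for stage $i$.

We claim that if $z$ is good for stage $i$, then $S$ has a descent on level $q_i$. In proving this we drop the index $i$.

*Step 1: the solution on high levels is unique.* On $\partial K$ we have $f(x)+c=A(z-x)$, which violates (1.1). By (G1), $f+c$ has no zero in a chosen ball. So $z$ is the only stationary point of $f+c$, and $f(x)+c=A(z-x)$ near $z$. Solutions on level $l$ are $\delta_l$-stationary, so by compactness they approach $z$ as $l\to\infty$. Hence for all large $l$ the only solution on level $l$ is $(z,l,0)$.

*Step 2: the path is near $z$ from level $p$ on.* Let $B=B(z,14\Delta)$. By (G2) and (3.3.2),
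$$|A^{-1}(\Phi(x,t)+c)-(z-x)|\le13\Delta\qquad(x\in B,\ t\ge p).$$
Thus there is no solution over $\partial B\times[p,\infty)$. On $B\times\{p\}$ we have exactly $\Phi+c=A(z-x)$, whose only zero is $z$. The branch of solutions rising from $(z,p,0)$ therefore stays over $B\times(p,\infty)$. It has no further end point, so $t$ is unbounded on it. By Step 1 it is part of $S$.

*Step 3: the path crosses level $q$ twice.* Let $\chi$ be the piecewise linear interpolant of the indicator function of $W$. On $B\times[p,m]$,
$$\Phi(x,t)+c=\big(z'-x',\ \eta(z_n-x_n)+\theta\chi(x,t)\big).$$
Consider the arc of the branch from level $p$ to its first visit to level $m$. It has $x'=z'$. In the coordinates $(s,t)=(x_n,t)$ it joins the bottom to the top of the rectangle $[z_n-14\Delta,z_n+14\Delta]\times[p,m]$, inside the zero set of
$$H(s,t)=\eta(z_n-s)+\theta\chi(z',s,t).$$

Let $a\in(z_n,z_n+8\Delta]$ be the midpoint of a white stripe. Then $b=a+4\Delta$ is the midpoint of a black stripe. By (G2), the second condition in the definition of $W$ holds for all vertices in $B(z,15\Delta)$. We obtain the following signs.

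- On $\{a\}\times[p,q]$ the vertices involved are white points of $V_q$. On $[a,z_n+14\Delta]\times\{p\}$ they belong to $V_p$. So on both segments $\chi=0$ and $H<0$.
- On $\{b\}\times[q,m]$ the vertices involved are black and, by (G3), not in $V_p$. On $[z_n,b]\times\{m\}$ they are not in $V_q$, again by (G3). So on both segments $\chi=1$ and $H\ge\eta\Delta>0$.
- For $s<z_n$ we always have $H>0$.

Draw two polygonal lines from the left side of the rectangle to the right side. The first runs along $t=q$ to $s=a$, down to $t=p$, and then to the right. The second runs along $t=m$ to $s=b$, down to $t=q$, and then to the right. The arc must meet both. By the signs above, it meets the first on level $q$ with $s<a$, and the second on level $q$ with $s>b$. Thus $S$ crosses level $q$ at least twice. Its crossings alternate in direction, which proves the claim.

*Conclusion.* For $z$ uniform in $Q$, the number of stages for which $z$ is good is at most $4k$ and has mean at least $2k$. It is therefore at least $k$ on at least a third of $Q$. The corresponding vectors $Az/2$ fill a set of volume at least $2^{-n}\eta\operatorname{vol}(Q)/3\ge\kappa k^{-1/n}$ in the unit ball. All the levels $q_i$ are below $Ck$. The last assertion follows by taking $k$ proportional to $N$. □

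## 4. The Cost of Discarding the Lower Levels

In this section we show that a descent can carry the path far away, and that the coarse levels are what makes this cheap.

We construct a function that agrees with a nonsingular linear function at every vertex the path uses up to level $N$, although its image is one-dimensional. Factoring a map through a tree goes back to Kaufman [9], and selecting points that stay away from the walls of all dyadic cubes follows Mendel and Naor [10].

We also use the theorem of Aronszajn and Panitchpakdi [1]: a Lipschitz map from a subset of a metric space into a hyperconvex space extends to the whole space with the same constant. A finite tree with positive edge lengths and the path metric is hyperconvex, since it is geodesic and any family of pairwise intersecting closed balls in it has a common point.

**LEMMA 4.1.** There is $\kappa_1>0$ such that for every $N\ge1$ some admissible $f$ has both of the following properties with probability at least $\kappa N^{-n}$:

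(1) $S$ reaches level $N$ at a point of $Q$, with no earlier descent and no earlier point over $\partial K$;

(2) every $(\kappa_1\delta_N/N)$-stationary point of $f+c$ lies on $\partial K$.

*Proof.* Let $m=\lceil N\log_2(1/r)\rceil$, so that $2^{-m}$ is comparable to $\delta_N$ and $m\le CN$. Consider the dyadic subcubes of $Q$ of generations $0,\dots,m$. For every cube of generation $1,\dots,m$, delete its points that are closer to its boundary than $1/(4nm)$ times its side. Each generation deletes at most a fraction $1/(2m)$ of $Q$. The remaining compact set $G$ thus has volume at least $\operatorname{vol}(Q)/2$. Two points of $G$ in different cubes of generation $j$ are at least $\kappa2^{-j}/m$ apart.

Define
$$X=\bigcup_{l=0}^N\{u\in V_l:\operatorname{dist}(u,G)\le\delta_l/r\},\qquad \gamma(u)=\max\{\operatorname{dist}(u,G),\delta_N\}.$$
Each $u\in X$ belongs to some $V_l$ with $l\le N$ and $\gamma(u)\le\delta_l/r$. The sets $V_l$ are nested and separated, so distinct $u_1,u_2\in X$ satisfy
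$$|u_1-u_2|\ge2\kappa_0r\min\{\gamma(u_1),\gamma(u_2)\}.$$
Since $\gamma$ is 1-Lipschitz, it follows that
$$\gamma(u_1)+\gamma(u_2)\le C|u_1-u_2|. \tag{4.1}$$

Let $\bar u$ be a point of $G$ nearest to $u$. We form a tree $\Gamma$ whose nodes are the dyadic cubes and the points of $X$. Join each cube of generation $j\ge1$ to its parent by an edge of length $2^{-j}\operatorname{diam}Q$. Join each $u\in X$ to the cube of generation $m$ containing $\bar u$, by an edge of length $\gamma(u)+2^{-m}\operatorname{diam}Q\le C\gamma(u)$. Since $n\ge2$, the tree has total length at most $C\delta_N^{1-n}$, and it has at most $C\delta_N^{-n}$ edges. Let $\Pi:\Gamma\to\mathbb R^n$ send each cube to its center and each $u\in X$ to itself, and be linear on edges. Then $\Pi$ is 1-Lipschitz.

If $\bar u_1$ and $\bar u_2$ are first separated in generation $j$, their cubes of generation $m$ are at distance at most $C2^{-j}\le Cm|\bar u_1-\bar u_2|$ in $\Gamma$. If they are never separated, that distance is zero. Together with (4.1), this gives
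$$\operatorname{dist}_\Gamma(u_1,u_2)\le C(\gamma(u_1)+\gamma(u_2))+Cm|\bar u_1-\bar u_2|\le CN|u_1-u_2|.$$
So the inclusion $X\to\Gamma$ extends to a $\Lambda$-Lipschitz map $K\to\Gamma$, where $\Lambda=CN\ge1$. Composing with $\Pi$, we obtain a $\Lambda$-Lipschitz function $h:K\to\Pi(\Gamma)$ with $h(u)=u$ on $X$.

For $0<\alpha\le1$, the $\alpha\delta_N$-neighborhood of $\Pi(\Gamma)$ has volume at most $C\alpha^{n-1}$. Fix $\alpha$ so that this is at most $\operatorname{vol}(Q)/4$, and let $Z$ be the part of $G$ outside the closed neighborhood. Put $f=-h/\Lambda$. The event that $c=z/\Lambda$ with $z\in Z$ has probability at least $\kappa N^{-n}$. On this event
$$|f(x)+c|>\alpha\delta_N/\Lambda\quad\text{for all }x\in K,$$
which proves (2).

Since $V_0\subseteq X$, we have $\Phi(x,0)+c=(z-x)/\Lambda$, whose only stationary point is $z$. So $S$ leaves level 0 at $(z,0,0)$. It meets no point over $\partial K$ before that, since such a point would be stationary for $\Phi(\cdot,0)+c$. For $0\le t\le N$, all vertices of the smallest simplex containing $(z,t)$ project into $X$, and hence $\Phi(z,t)+c=0$. Thus $S$ continues along the vertical segment from $(z,0,0)$ to $(z,N,0)$. This proves (1). □

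**DEFINITION 4.2.** For an integer $w\ge0$, a *$w$-level implementation* is any procedure with the following properties. It follows $S$ until the first descent or until $x$ is $\varepsilon$-stationary. It moves $x$ continuously, through the projection of one simplex per pivot step. Once it has reached level $l$, it uses only simplices whose projections have diameter at most $r^{-w}\delta_l$.

After the first descent the procedure is otherwise free, and it may use triangulations other than $T$. The amalgamation of [3] restarts at the current point and never returns to a coarser grid, so it is the case $w=0$.

**THEOREM 4.3.** For every sufficiently small $\varepsilon>0$ there is an admissible $f$ such that, for every $w\ge0$, every $w$-level implementation needs at least
$$\frac{\kappa\,r^w}{\varepsilon\,(\log(1/\varepsilon))^{n+1}}$$
expected pivot steps to reach an $\varepsilon$-stationary point of $f+c$.

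*Proof.* Take the largest $N$ with $\kappa_1\delta_N/N\ge\varepsilon$. Then $N\le C\log(1/\varepsilon)$ and $\delta_N\le CN\varepsilon$. Let $f$ be given by Lemma 4.1. With probability at least $\kappa N^{-n}$, the implementation arrives on level $N$ at a point of $Q$ without having met an $\varepsilon$-stationary point, and must then move to $\partial K$. The distance is at least $\rho$, and each step covers at most $r^{-w}\delta_N$. The expected number of steps is thus at least $\kappa N^{-n}\rho\,r^w/\delta_N$. □

This bound should be compared with Theorem 3.1.1(1). A cold start $w$ levels below the target level takes $O(r^w/\varepsilon+w)$ expected steps. Up to polylogarithmic factors, then, discarding the coarse levels can be as costly as never having used them. An expected cost polynomial in $\log(1/\varepsilon)$ for all admissible functions requires
$$w\ge\log_{1/r}(1/\varepsilon)-O(\log\log(1/\varepsilon)),$$
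so nearly all levels must be kept.

The answer is different if a small probability of failure is acceptable. Let the *depth* $D$ be the supremum of $l-l'$ over all pairs of levels such that $S$ visits $l$ and later visits $l'$. When $D\le w$, keeping $w$ levels below the highest one reached suffices to trace the entire path.

**COROLLARY 4.4.** For every integer $w\ge2$, all admissible functions satisfy $\Pr(D\ge w)\le C\omega(w)$, and some admissible function satisfies $\Pr(D\ge w)\ge\kappa w^{-n}$.

*Proof.* The upper bound follows from $D\le\nu$ and Theorem 3.2.3.

For the lower bound we may assume that $w$ is large. Apply Lemma 4.1 with $N=2w$. On its event the projection of $S$ converges to a point of $\partial K$, by Theorem 3.1.1(2). Hence the projection travels a distance at least $\rho$ after $S$ first reaches level $2w$. If $D<w$, all this travel takes place above level $w$. By Theorem 3.1.1(2) and Markov's inequality, that has probability at most $C\delta_w$. Therefore $\Pr(D\ge w)\ge\kappa(2w)^{-n}-C\delta_w$, and the last term is exponentially small in $w$. □

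Thus the number of levels needed for failure probability $p$ is bounded independently of the accuracy, and in the worst case it lies between two powers of $1/p$. We have not determined the exact exponent in Corollary 4.4, nor whether the logarithm in Theorem 3.2.3 is necessary for $n=2$.

## References

[1] N. Aronszajn and P. Panitchpakdi, *Extension of uniformly continuous transformations and hyperconvex metric spaces*, Pacific J. Math. 6 (1956) 405-439.

[2] I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis, *Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method*, arXiv:2501.10884, version of November 2026.

[3] Y. Dai and Y. Yamamoto, *A continuous deformation algorithm and its practical implementation for stationary point problems*, Discussion Paper No. 451, Institute of Socio-Economic Planning, University of Tsukuba, 1990.

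[4] J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc. 95 (1985) 21-31.

[5] B. C. Eaves, *Homotopies for computation of fixed points*, Math. Programming 3 (1972) 1-22.

[6] B. C. Eaves and R. Saigal, *Homotopies for computation of fixed points on unbounded regions*, Math. Programming 3 (1972) 225-237.

[7] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989) 379-416.

[8] P. W. Jones, *Lipschitz and bi-Lipschitz functions*, Rev. Mat. Iberoamericana 4 (1988) 115-121.

[9] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom. 14 (1979) 593-594.

[10] M. Mendel and A. Naor, *Ramsey partitions and proximity data structures*, J. Eur. Math. Soc. 9 (2007) 253-275.

[11] J. Renegar, *Rudiments of an average case complexity theory for piecewise-linear path following algorithms*, Math. Programming 40 (1988) 113-163.

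[12] R. Saigal, *On the convergence rate of algorithms for solving equations that are based on methods of complementary pivoting*, Math. Oper. Res. 2 (1977) 108-124.

[13] A. J. J. Talman and Y. Yamamoto, *A simplicial algorithm for stationary point problems on polytopes*, Math. Oper. Res. 14 (1989) 383-399.
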